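# Two Games per Comparison Make Generalized Bradley-Terry Models Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

The generalized Bradley-Terry model describes comparisons between groups of items whose strengths add up. Its log likelihood is not concave, and the standard iterations are in general only known to reach stationary points. In this letter, we show that when the model is correct, playing each comparison twice allows accurate prediction in polynomial time. Starting from the $m$-flat data manifolds of Fujimoto, Hino, and Murata, we construct an unbiased convex loss and a rule for adapting its weights. For $d$ items with arbitrary strengths and $N$ arbitrary comparisons of two groups, the average squared Hellinger error is $\tilde O(d/\sqrt N)$. If the strengths lie within a known factor $e^L$, $L\ge1$, and each comparison is played $r\ge2$ times, it is $\tilde O(dL/N+r^{-1}\sqrt{dL/N})$. When $L$ is of order $\log^2d$, and $N\ge d$ and $r$ are polynomial in $d$, both terms are tight up to logarithmic factors: the first for all estimators and the second for statistical query algorithms. Finally, if comparisons of two groups are drawn independently from a fixed distribution and the numbers of repetitions can be chosen, a linear program attains the nearly minimax error $\tilde O(d/T)$ from $T$ games, for arbitrary strengths.

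## 1 Introduction

The Bradley-Terry (BT) model (Bradley & Terry, 1952) explains paired comparisons by giving each item a positive strength. Suppose, however, that we want to rate players in a league where the lineups keep changing. Only team results are observed. The generalized BT model (Huang, Weng, & Lin, 2006) lets a team win with probability proportional to the total strength of its members. The same likelihood appears when binary classifiers are combined into a multiclass classifier, and when categorical data are both censored and truncated (Turnbull, 1976).

Two special cases lead to convex optimization. If all groups are singletons, the log likelihood is concave in the log strengths, and a detailed error theory is available (Shah et al., 2016; Fang, Han, Luo, & Xu, 2026; Yang & Ma, 2026). If every item takes part in every comparison, it is concave in the normalized strengths, as in learning from coarse labels (Fotakis, Kalavasis, Kontonis, & Tzamos, 2021). In general neither property holds, and the analysis of Huang et al. gives only stationary points. We know of no earlier polynomial-time estimator with an error guarantee for arbitrary groups and strengths.

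Fujimoto, Hino, and Murata (2011) found convexity in another place. The observed win ratios of a comparison define an $m$-flat *data manifold* in the probability simplex, and a weighted sum of divergences from these manifolds is convex for any choice of groups. Their *em* algorithm minimizes this sum, and they proposed adapting the weights to the estimate. They left two statistical difficulties unresolved. First, observed ratios are noisy, so the objective is biased when each comparison is played only a few times. Second, each comparison enters in proportion to the total strength of its participants, so comparisons among weak items are almost ignored.

We resolve both difficulties, assuming that the model is correct and each comparison is played $r\ge2$ times. Table 1 summarizes the results. Here $L$ bounds the logarithm of the ratio of the largest strength to the smallest, and $L=\tilde O(d)$ can be used with no condition on the strengths. For $r=2$, the bound is also attained by a deterministic one-pass update whose number of arithmetic operations is linear in the size of the data.

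**Table 1:** Squared Hellinger Error for Comparisons of Two Groups, up to Logarithmic Factors.

| Data | Polynomial-time estimator | Lower bound |
|---|---|---|
| $N$ comparisons, $r\ge2$ games each | $dL/N+r^{-1}\sqrt{dL/N}$ (theorem 1) | $d/N$ for all estimators; $r^{-1}\sqrt{d/N}$ for statistical queries (theorem 3) |
| $T$ games on a doubling schedule, random design | $d/T$ (theorem 2) | $d/T$ for all estimators |

Notes: The lower bounds assume $N,T\ge d$. The statistical query bound also assumes that $N$ and $r$ are polynomial in $d$. It uses teams of constant size and $L=O(\log^2d)$.

With unlimited computation, the error $\tilde O(d/N)$ is attainable with one game per comparison. The term $r^{-1}\sqrt{d/N}$ therefore measures what repetition is worth computationally. Statistical query algorithms are a restricted class, so theorem 3 does not prove hardness for every polynomial-time algorithm.

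Several ingredients come from other subjects. Removing the bias of a square with two independent samples is the double sampling idea (Baird, 1995). Algorithm 1 follows the exponential weighting of universal portfolios (Cover, 1991; Kalai & Vempala, 2002). Algorithm 2 uses mirror descent with a logarithmic barrier. Both cancel noise with a bonus, an idea from bandit algorithms (Auer, Cesa-Bianchi, Freund, & Schapire, 2002; Lee, Luo, Wei, & Zhang, 2020), and our bonus uses the cumulative norms of Duchi, Hazan, and Singer (2011). The sources for theorems 2 and 3 are given in their sections.

Section 2 defines the model and the loss. Section 3 gives the estimators with weight adaptation. Section 4 treats unequal numbers of games, and section 5 proves the lower bounds. Section 6 concludes.

## 2 Generalized Bradley-Terry Model and an Unbiased Convex Loss

In this section, we fix the setting and derive our loss from the data manifold. Throughout, $C$ denotes an absolute constant that may change from line to line.

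**2.1 The Model.** Let $\Lambda=\{1,\dots,d\}$, $d\ge2$, be the set of items. A *comparison* is a list of at least two and at most $M\le d$ disjoint nonempty groups $\Lambda_m\subset\Lambda$, with union $\Lambda_+$. For $\theta\in(0,\infty)^d$, put

$$
q_m(\theta)=\sum_{i\in\Lambda_m}\theta_i,\qquad q_+(\theta)=\sum_{i\in\Lambda_+}\theta_i,\qquad p_m(\theta)=\frac{q_m(\theta)}{q_+(\theta)}. \tag{2.1}
$$

In one *game*, group $m$ wins with probability $p_m(\theta^*)$, where $\theta^*$ is unknown. These probabilities do not depend on the scale of $\theta$, so we do not normalize it. The *range* of $\theta$ is $\log(\max_i\theta_i/\min_i\theta_i)$.

We observe $N$ comparisons in turn, indexed by $n$. The $n$th comparison may depend on $\theta^*$ and on the past, including the current estimate. Given this information, its $r$ games are independent. In the special case of a *random design*, comparisons are drawn independently from an arbitrary unknown distribution $\mu$.

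An arbitrary design need not identify $\theta^*$, so we measure the error of the predicted probabilities:

$$
H^2(p,p^*)=\sum_m\big(\sqrt{p_m}-\sqrt{p_m^*}\big)^2\le2.
$$

For a random design, the *risk* $R(\theta)$ is the mean of $H^2(p(\theta),p(\theta^*))$ over a new comparison from $\mu$.

**2.2 A Loss Based on the Data Manifold.** Suppose that group $m$ wins $r_m$ of the $r$ games, and put $\alpha_m=r_m/r$. The data manifold consists of the strength vectors with $p=\alpha$. Multiplying the strengths in each $\Lambda_m$ by $\alpha_m/p_m$ moves $\theta$ onto its closure. The $\chi^2$-divergence of the new point from $\theta$ is $q_+(\sum_m\alpha_m^2/p_m-1)$.

The bias of this quantity comes from $\alpha_m^2$. When $r\ge2$, we can replace it with an unbiased estimate of the squared winning probability.

**Definition 1.** Unbiased loss: Let $a_m=r_m(r_m-1)/(r(r-1))$, and define

$$
U(p)=\sum_m\frac{a_m}{p_m}-1,\qquad
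f(\theta)=q_+(\theta)\,U(p(\theta))=\sum_ma_m\frac{q_+(\theta)^2}{q_m(\theta)}-q_+(\theta). \tag{2.2}
$$

The function $f$ is convex for every outcome, because $x^2/y$ is convex for $y>0$. Its noise level is described by $\sigma^2=M/(r(r-1))$.

**Lemma 1.** Moments of the loss: Let $p^*$ be the true winning probabilities.

1. $U(p^*)$ has mean zero and variance at most $2\sigma^2$.
2. For each positive probability vector $p$, there is a random variable $\tilde U$ with $-1\le\tilde U\le U(p)$ whose mean $D$ satisfies
$$H^2(p,p^*)\le D\le2,\qquad \mathbb E\tilde U^2\le6D+18\sigma^2.$$

**Proof.** For a positive vector $t$, the quantity $U(t)+1$ is the U-statistic with kernel $h(y,y')=\mathbf 1\{y=y'\}/t_y$. Its variance is

$$
\frac{4(r-2)\operatorname{Var}(p^*_y/t_y)+2\operatorname{Var}h}{r(r-1)}
\le\operatorname{Var}(p^*_y/t_y)+\frac{2}{r(r-1)}\sum_m\frac{p_m^{*2}}{t_m^2}, \tag{2.3}
$$

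where $y\sim p^*$. Taking $t=p^*$ proves part 1.

For part 2, take $t_m=\max(p_m,p_m^*/3)$ and $\tilde U=U(t)$. Then $D\le2$, and $D=\sum_mD_m$ with $D_m=p_m^{*2}/t_m-2p_m^*+p_m$. If $p_m\ge p_m^*/3$, then $D_m=(p_m^*-p_m)^2/p_m$. Otherwise, $D_m=p_m^*+p_m$. In both cases,

$$
D_m\ge\big(\sqrt{p_m}-\sqrt{p_m^*}\big)^2,\qquad p_m^*(p_m^*/t_m-1)^2\le4D_m.
$$

Equation 2.3 now gives $\mathbb E\tilde U^2\le D^2+4D+18\sigma^2$. ∎

## 3 Estimation with Weight Adaptation

In this section, we choose the weights of the losses $f^n$ and prove the main error bound. Let $N,r\ge2$, and put

$$
\ell=\log(dNr),\qquad \lambda=500\,\sigma\sqrt\ell,\qquad \mathcal B=[e^{-2L},1]^d,
$$

where $L\ge\ell$ is an input.

**3.1 Weights and a Linear Bonus.** Let $\hat\theta^n\in\mathcal B$ be the estimate formed before the $n$th comparison. To cancel the factor $q_+$ in equation 2.2, we use the weight

$$
w^n=1/q_+^n(\hat\theta^n). \tag{3.1}
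$$

At the truth, the weighted loss equals $\rho_n\zeta_n$, where

$$
\rho_n=w^nq_+^n(\theta^*),\qquad \zeta_n=U^n(p^n(\theta^*)).
$$

It has conditional mean zero, but $\rho_n$ can be exponentially large if the participants are underestimated. One noisy comparison could then rule out the truth. We prevent this by rewarding large strengths for items that have received large weights. Define

$$
G_{n,i}=\Big(1+\sum_{s\le n:\ i\in\Lambda_+^s}(w^s)^2\Big)^{1/2},\qquad
B_n(\theta)=\sum_i(G_{n,i}-G_{n-1,i})\theta_i,
$$

and the objective function

$$
F_n(\theta)=\sum_{s\le n}w^sf^s(\theta)-\lambda\sum_iG_{n,i}\theta_i. \tag{3.2}
$$

The bonus is linear, so $F_n$ is convex. Note that $F_n-F_{n-1}=w^nf^n-\lambda B_n$ and $0\le B_n(\theta)\le w^nq_+^n(\theta)$.

The next three lemmas use the following assumption, which is removed in the proof of theorem 1.

**Assumption 1.** We have $\max_i\theta_i^*=1$, $\min_i\theta_i^*\ge e^{-L}$, and $N\ge500^2dL\ell$.

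Put $V_n=1+\sum_{s\le n}\rho_s^2$. Let $\tau$ be the first $n$ with $V_n>(Nr)^2$, or $N$ if there is none.

**Lemma 2.** Cost and effect of the bonus: Under assumption 1, any sequence of estimates in $\mathcal B$ satisfies

$$
\sum_{n\le N}B_n(\hat\theta^n)\le\sqrt{6NdL},\qquad \sum_iG_{n,i}\theta_i^*\ge\sqrt{V_n}. \tag{3.3}
$$

Moreover, with probability at least $0.99$,

$$
\Big|\sum_{n\le\tau}\rho_n\zeta_n\Big|\le\frac{\lambda}{10}\sqrt{V_\tau}. \tag{3.4}
$$

**Proof.** For $i\in\Lambda_+^n$, we have $G_{n,i}-G_{n-1,i}\le(w^n)^2/G_{n,i}$. Hence

$$
\sum_nB_n(\hat\theta^n)\le\sum_n\sum_{i\in\Lambda_+^n}(w^n\hat\theta_i^n)\,\frac{w^n}{G_{n,i}}.
$$

The squares of the first factors sum to at most $N$ by equation 3.1. Since $1-x\le-\log x$, the squares of the second factors sum to at most

$$
\sum_i\log G_{N,i}^2\le d\log(1+Ne^{4L})\le6dL.
$$

The Cauchy-Schwarz inequality gives the first claim.

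The number $G_{n,i}$ is the Euclidean norm of the vector $(1,(w^s\mathbf 1\{i\in\Lambda^s_+\})_{s\le n})$. The sum of these vectors with coefficients $\theta_i^*$ is $(\sum_i\theta_i^*,\rho_1,\dots,\rho_n)$. The triangle inequality gives the second claim.

Finally, $X_n=\sum_{s\le\min(n,\tau)}\rho_s\zeta_s/\sqrt{V_s}$ is a martingale, because $\rho_s$ and $V_s$ are determined before the games of comparison $s$. By lemma 1,

$$
\mathbb EX_N^2\le2\sigma^2\,\mathbb E\sum_{s\le\tau}\frac{\rho_s^2}{V_s}\le2\sigma^2\big(1+2\log(Nr)\big)\le5\sigma^2\ell.
$$

Kolmogorov's maximal inequality gives $\max_n|X_n|\le25\sigma\sqrt\ell$ with probability at least $0.99$. Summation by parts bounds the left side of equation 3.4 by $2\sqrt{V_\tau}\max_n|X_n|$. ∎

**3.2 Estimation for Any Number of Games.** Our first estimate is the mean of a log-concave density built from $F_n$.

> **Algorithm 1: Exponential Weighting with Weight Adaptation**
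>
> **input** $d,M,N,r$, and $L$.
>
> **initialize** $\xi=1/(Nr)$ and $\eta=\min\{1/(128\ell),\,1/(8\lambda),\,\sigma^{-1}\sqrt{dL/N}\}$.
>
> **repeat** for $n=1,\dots,N$:
>
> **estimation** Let $\bar\theta^n$ be the mean of the density $\pi_n\propto e^{-\eta F_{n-1}}$ on $\mathcal B$. Compute $\hat\theta^n\in\mathcal B$ within a factor $e^{\pm\xi}$ of $\bar\theta^n$ in every coordinate.
>
> **weight adaptation** Observe comparison $n$ and its games. Form $w^n$ and $F_n$ by equations 3.1 and 3.2.
>
> **output** $\hat\theta^1,\dots,\hat\theta^N$.

Linear images of log-concave distributions are log-concave. A nonnegative log-concave variable $X$ satisfies $\mathbb EX^j\le j!\,(\mathbb EX)^j$ (Barlow, Marshall, & Proschan, 1963). In particular,

$$
\mathbb Ee^{X}\le(1-\mathbb EX)^{-1}\le e^{2\mathbb EX}\qquad\text{if }\mathbb EX\le1/2. \tag{3.5}
$$

Write $H_n^2=H^2(p^n(\hat\theta^n),p^n(\theta^*))$.

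**Lemma 3.** Basic inequality for algorithm 1: Under assumption 1, with probability at least $0.98$,

$$
\sum_{n\le\tau}H_n^2+\lambda\sqrt{V_\tau}\le C\big(dL\ell+\lambda\sqrt{NdL}\big). \tag{3.6}
$$

**Proof.** We bound $Z_n=\int_{\mathcal B}e^{-\eta F_n}d\theta$ from both sides.

*Upper bound.* Condition on everything before the games of comparison $n$. Draw $\theta\sim\pi_n$ independently of these games, and put $s=2\eta w^nq_+^n(\theta)$. The Cauchy-Schwarz inequality gives

$$
\big(\mathbb E[Z_n/Z_{n-1}]\big)^2\le\mathbb Ee^{-sU^n(p^n(\theta))}\cdot\mathbb Ee^{2\eta\lambda B_n(\theta)}. \tag{3.7}
$$

We have $B_n(\bar\theta^n)\le2B_n(\hat\theta^n)\le2$ and $\eta\lambda\le1/8$. By equation 3.5, the second factor is at most $\exp(8\eta\lambda B_n(\hat\theta^n))$.

For the first factor, fix $\theta$ and take $\tilde U$ and $D$ from lemma 1. Since $\tilde U\ge-1$, Taylor's theorem shows that the mean over the games is at most

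$$
1-sD+s^2e^s(3D+9\sigma^2)\le1-\tfrac12sD+9\sigma^2s^2e^s+6s^2e^s\mathbf 1\{s>1/8\}. \tag{3.8}
$$

Now average over $\theta$. The function $q_+H^2(p,p^*)=2q_+-2\sum_m\sqrt{p_m^*q_mq_+}$ is convex in $\theta$, and $w^nq_+^n(\bar\theta^n)\ge1/2$. Jensen's inequality therefore gives $\mathbb E[sD]\ge\eta h_n$, where $h_n=H^2(p^n(\bar\theta^n),p^n(\theta^*))$.

Since $\mathbb Es\le4\eta$, the moment bounds give $\mathbb E[s^2e^s]\le C\eta^2$. Equation 3.5 gives

$$
\mathbb E\big[s^2e^s\mathbf 1\{s>1/8\}\big]\le\mathbb E\,e^{3s+(s-1/8)/(16\eta)}\le2e^{-1/(128\eta)}\le2/N.
$$

Substituting into equations 3.7 and 3.8, we obtain

$$
\mathbb E[Z_n/Z_{n-1}]\le\exp\big(-\eta h_n/4+C\eta^2\sigma^2+6/N+4\eta\lambda B_n(\hat\theta^n)\big).
$$

Dividing $Z_n/Z_0$ by the product of these bounds gives a nonnegative supermartingale. It stays below $100$ with probability at least $0.99$. Also, $\log Z_0\le d$ and $N\eta^2\sigma^2\le dL$. With equation 3.3, this yields

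$$
\log Z_\tau\le-\frac\eta4\sum_{n\le\tau}h_n+C\big(dL+\eta\lambda\sqrt{NdL}\big). \tag{3.9}
$$

*Lower bound.* The box $\prod_i[(1-\xi)\theta_i^*,\theta_i^*]$ lies in $\mathcal B$ and has volume at least $e^{-2dL}$. On this box, equation 2.2 gives

$$
w^nf^n(\theta)\le\rho_n\Big(\frac{1+\zeta_n}{1-\xi}-(1-\xi)\Big)\le\frac{\rho_n\zeta_n}{1-\xi}+3\xi\rho_n.
$$

We have $\xi\sum_{n\le\tau}\rho_n\le\xi\sqrt{NV_\tau}\le\sigma\sqrt{V_\tau}$. On the event of lemma 2, the whole box thus satisfies

$$
F_\tau(\theta)\le\Big(\frac\lambda5+3\sigma-\frac\lambda2\Big)\sqrt{V_\tau}\le-\frac\lambda4\sqrt{V_\tau}.
$$

Hence $\log Z_\tau\ge\eta\lambda\sqrt{V_\tau}/4-2dL$.

Compare this with equation 3.9 and divide by $\eta$. We have $dL/\eta\le128dL\ell+8\lambda dL+\sigma\sqrt{NdL}$ and $dL\le N$. Since $H_n^2\le2h_n+C\xi^2$, equation 3.6 follows. ∎

**3.3 A One-Pass Update for Two Games.** When $r=2$, no integration is needed. We use the smoothed loss

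$$
f_\gamma(\theta)=\sum_ma_m\frac{q_+^2}{q_m+\gamma q_+}-q_+,
$$

which is convex and satisfies $f_\gamma\le f$.

> **Algorithm 2: One-Pass Estimation for $r=2$**
>
> **input** $d,M,N$, and $L$.
>
> **initialize** $\hat\theta^1=(1,\dots,1)$, $\gamma=\sqrt{dL/(MN)}$, and $\eta=\gamma/300$.
>
> **repeat** for $n=1,\dots,N$:
>
> **weight adaptation** Observe comparison $n$ and its games. Form $w^n$ and $B_n$, and let $g^n$ be the gradient of $w^nf_\gamma^n-\lambda B_n$ at $\hat\theta^n$.
>
> **estimation** For $i\in\Lambda_+^n$, set $1/\hat\theta_i^{n+1}$ to the point of $[1,e^L]$ nearest to $1/\hat\theta_i^n+\eta g_i^n$. Keep the other coordinates.
>
> **output** $\hat\theta^1,\dots,\hat\theta^N$, recorded by their updates.

**Lemma 4.** Basic inequality for algorithm 2: Under assumption 1 with $r=2$, algorithm 2 satisfies equation 3.6 with probability at least $0.98$.

**Proof.** Assumption 1 gives $\gamma\le1$ and $\gamma\lambda\le1$. For comparison $n$, put

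$$
t_m=p_m^n(\hat\theta^n)+\gamma,\qquad A_n=\sum_ma_m/t_m\le1/\gamma.
$$

Differentiation gives $\sum_i|g_i^n|\hat\theta_i^n\le3A_n+1+\lambda B_n(\hat\theta^n)$. In particular, $|\eta g_i^n\hat\theta_i^n|\le1/2$.

The function $\phi_i(x)=\theta_i^*x-1-\log(\theta_i^*x)$ is nonnegative and convex. Its minimizer lies in $[1,e^L]$, so moving to the nearest point of this interval cannot increase it. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we get

$$
\phi_i(1/\hat\theta_i^{n+1})-\phi_i(1/\hat\theta_i^n)\le\eta g_i^n(\theta_i^*-\hat\theta_i^n)+(\eta g_i^n\hat\theta_i^n)^2.
$$

By convexity and $f_\gamma\le f$,

$$
\langle g^n,\hat\theta^n-\theta^*\rangle\ge A_n-1-\rho_n\zeta_n-\lambda B_n(\hat\theta^n)+\lambda B_n(\theta^*).
$$

We also have $\eta\sum_i(g_i^n\hat\theta_i^n)^2\le2\eta(3A_n+1)^2+\lambda B_n(\hat\theta^n)$ and $\phi_i(1)\le L$. Put $Y_n=A_n-1-2\eta(3A_n+1)^2$. Summing over $i$ and $n\le\tau$, we obtain on the event of lemma 2

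$$
\sum_{n\le\tau}Y_n+\frac9{10}\lambda\sqrt{V_\tau}\le\frac{dL}\eta+\lambda d+2\lambda\sqrt{6NdL}. \tag{3.10}
$$

Write $p^*=p^n(\theta^*)$ and $\chi_n=\sum_m(p_m^*-t_m)^2/t_m$. Since $a_m$ indicates that group $m$ wins both games, the conditional moments satisfy

$$
\mathbb EA_n-1\ge\chi_n-M\gamma,\qquad \mathbb EA_n^2=\sum_m\frac{p_m^{*2}}{t_m^2}\le2M+\frac{2\chi_n}\gamma.
$$

Moreover, $|Y_n|\le4A_n+2\le1/\eta$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get

$$
\mathbb Ee^{-\eta Y_n}\le1-\eta(\chi_n-M\gamma)+\eta^2(68\,\mathbb EA_n^2+12)\le e^{-\eta\chi_n/2+2\eta M\gamma}.
$$

The supermartingale inequality now gives, with probability at least $0.99$,

$$
\sum_{n\le\tau}Y_n\ge\frac12\sum_{n\le\tau}\chi_n-2NM\gamma-\frac5\eta.
$$

Finally, $H_n^2\le2\chi_n+2M\gamma$. Each of $dL/\eta$, $NM\gamma$, and $\lambda d$ is at most $C\lambda\sqrt{NdL}$, so equation 3.10 implies equation 3.6. ∎

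**3.4 The Error Bound.** We can now state the main result.

**Theorem 1.** Polynomial-time estimation from repeated games: Let $d,N,r\ge2$ and $L\ge\ell=\log(dNr)$. Suppose that the range of $\theta^*$ is at most $L$, or that $L=4d\ell$ and $\theta^*$ is arbitrary. For any rule choosing comparisons of at most $M$ groups, algorithm 1 satisfies, with probability at least $0.9$,

$$
\frac1N\sum_{n=1}^NH_n^2\le C\left(\frac{dL\ell}{N}+\frac1r\sqrt{\frac{MdL\ell}{N}}\right). \tag{3.11}
$$

For a random design, the same bound holds for $N^{-1}\sum_nR(\hat\theta^n)$. Algorithm 1 runs in randomized time polynomial in $d,N,r$, and $L$. When $r=2$, algorithm 2 satisfies the same error bounds and uses $O(|\Lambda_+^n|)$ arithmetic operations and square roots for comparison $n$.

**Proof.** We may assume that $N/(dL\ell)$ exceeds any fixed constant, since otherwise equation 3.11 follows from $H^2\le2$.

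*Bounded range.* After scaling $\theta^*$, assumption 1 holds. Since $\lambda\ge1/r$, equation 3.6 gives

$$
\sqrt{V_\tau}\le C\big(rdL\ell+\sqrt{NdL}\big)\le Nr.
$$

Thus $\tau=N$, and equation 3.6 implies equation 3.11.

*Random design.* The conditional mean of $e^{-H_n^2/2}$, given the past and $\hat\theta^n$, is at most $e^{-R(\hat\theta^n)/4}$. Hence $\sum_nR(\hat\theta^n)\le2\sum_nH_n^2+4\log100$ with probability at least $0.99$.

*Arbitrary strengths.* Sort the strengths, and replace every ratio of consecutive strengths that exceeds $\Delta=(dNr)^4$ with $\Delta$. The resulting vector $\theta^\circ$ has range at most $4d\ell$.

In any comparison, consider the participants that are not separated from the strongest participant by a replaced ratio. Their relative strengths are unchanged. The other participants carry at most a fraction $d/\Delta$ of the total strength under either vector. The two laws of a game therefore differ by at most $2d/\Delta$ in total variation.

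The two experiments can thus be coupled to agree except with probability $2dNr/\Delta<0.01$. Also, $H^2(p(\theta^\circ),p(\theta^*))\le4d/\Delta\le1/N$ for every comparison. The result for $\theta^\circ$ implies the result for $\theta^*$.

*Running time.* The claim for algorithm 2 follows from its update. For algorithm 1, $\eta F_n$ is explicit, convex, and $e^{O(L)}$-Lipschitz on $\mathcal B$. A density $e^{-\eta F_n}$ of this kind can be sampled within total variation $\delta$ in time polynomial in $d$, the logarithm of the Lipschitz constant, $1/\delta$, and the evaluation cost. This follows from the rounding and sampling algorithms of Lovász and Vempala (2006).

Each coordinate under $\pi_n$ has variance at most its squared mean. Averaging polynomially many samples therefore gives the accuracy $e^{\pm\xi}$ in all rounds, except with probability $0.01$. For the analysis, replace an inaccurate average with the exact mean; this changes the process only on that event. All failure probabilities sum to less than $0.1$. ∎

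For a random design, a single estimate is obtained by choosing $n$ uniformly. By Markov's inequality, its risk is at most ten times the bound with probability at least $0.8$. In particular, $\tilde O(Md^2/\varepsilon^2)$ comparisons played twice give risk $\varepsilon$ for every $\mu$ and $\theta^*$.

## 4 Estimation Based on Thickened Data Manifolds

In this section, we show that the square-root term and the dependence on $L$ both disappear if the numbers of games can be unequal. Large errors on rare comparisons are detected by playing many comparisons a few times. Small errors on common comparisons are detected by playing a few comparisons many times. Dividing the budget among these scales is Levin's work investment strategy (see Goldreich, 2014).

Given a budget of $T\ge2$ games, put $J=\lceil\log_2T\rceil$ and $t_j^2=2^{-j}\log(200dT)$. For $j=1,\dots,J$, draw $N_j=\lfloor T/(J2^j)\rfloor$ comparisons and play each of them $2^j$ times.

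For every group in a comparison of level $j$, choose an interval $[x_-,x_+]\subset[0,1]$. It must contain all $x\in[0,1]$ with $|\sqrt x-\sqrt{\alpha_m}|\le t_j$, and only points with $|\sqrt x-\sqrt{\alpha_m}|\le2t_j$. Rational endpoints of $O(\log(dT))$ bits suffice. Let $\hat\theta$ be any solution of all the constraints

$$
x_-q_+(\theta)\le q_m(\theta)\le x_+q_+(\theta),\qquad\theta_i\ge1. \tag{4.1}
$$

They thicken each data manifold into a polyhedral cone, so $\hat\theta$ is found by linear programming.

**Theorem 2.** Nearly minimax estimation with a doubling schedule: For every random design and every $\theta^*$, with probability at least $0.9$, equation 4.1 is feasible and each of its solutions satisfies

$$
R(\hat\theta)\le\frac{CMd\log^4(dT)}{T}.
$$

**Proof.** Write $\ell'=\log(dT)$. The Kullback-Leibler divergence dominates $H^2$, so Chernoff's bound at level $j$ gives

$$
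\Pr\big(|\sqrt{\alpha_m}-\sqrt{p_m(\theta^*)}|>t_j\big)\le2e^{-2^jt_j^2}.
$$

With probability at least $0.99$, none of these events occurs. A multiple of $\theta^*$ is then feasible. For a comparison $c$, put

$$
\delta_c(\theta)=\max_m\big|\sqrt{p_m(\theta)}-\sqrt{p_m(\theta^*)}\big|,\qquad E_j(\theta)=\{c:\delta_c(\theta)>3t_j\}.
$$

For every feasible $\theta$, the set $E_j(\theta)$ contains no sampled comparison of level $j$.

Membership of $c$ in $E_j(\theta)$ is determined by the signs of at most $2M$ linear forms in $\theta$. These sets therefore induce at most $\Pi(n)=(CMn)^d$ subsets of any $n$ comparisons. For $n\ge8/\varepsilon$, the probability that some set of measure greater than $\varepsilon$ in such a family misses $n$ independent draws is at most $2\Pi(2n)2^{-\varepsilon n/2}$ (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). Except with further probability $0.01$, all feasible $\theta$ and all $j$ thus satisfy

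$$
\mu(E_j(\theta))\le Cd\ell'J2^j/T.
$$

When $N_j=0$, this bound is trivial.

Since $\delta_c\le1\le t_0$, we have $\delta_c^2\le9t_J^2+9\sum_{j=1}^Jt_{j-1}^2\mathbf 1\{c\in E_j\}$. Its mean is at most $Cd\ell'^2J^2/T$. The inequality $H^2\le M\delta_c^2$ completes the proof. ∎

## 5 Lower Bounds

In this section, we examine the two terms of equation 3.11.

**5.1 The Statistical Term.** Let $N\ge d\ge4$, and split the items into $\lfloor d/2\rfloor$ disjoint pairs. Give all pairs but one probability $1/(2N)$ each. Choose the odds of each pair independently as $2:1$ or $1:2$. Each rare pair is unseen with probability at least $1/2$, so every estimator has expected risk $\Omega(d/N)$, whatever the number of games. Taking $N=T$ shows that theorem 2 is minimax up to logarithmic factors for bounded $M$.

Conversely, the compression in the proof of theorem 1, followed by rounding of the log strengths, leaves $e^{O(d\log(dN))}$ candidates. The usual bound for maximum likelihood over a finite family then gives risk $O(d\log(dN)/N)$ with one game per comparison. Any lower bound matching the second term must therefore restrict the computation.

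**5.2 Statistical Queries.** A *record* is a comparison drawn from $\mu$ together with its $r$ outcomes. A statistical query algorithm (Kearns, 1998) submits functions $\phi$ from records to $[0,1]$. If $v$ is the mean of $\phi$, the oracle $\mathrm{VSTAT}(N)$ may return any number within

$$
\max\big\{1/N,\sqrt{v(1-v)/N}\big\}
$$

of $v$. This represents the accuracy available from $N$ records (Feldman, Grigorescu, Reyzin, Vempala, & Xiao, 2017).

Our construction makes the outcome of a single game nearly uncorrelated with any few positions in the lineup. It combines the doubling argument of Beigel (1994) with the analysis of planted constraints by Feldman, Perkins, and Vempala (2018). Hiding a signal by matching moments follows the approach of Diakonikolas and Kane (2022).

**Lemma 5.** A distribution that hides the top level: For each $k\ge1$, there is an integer $K_0$ with the following property. For any $J\ge2$, let $s(z)=(-1)^{\max_jz_j}$ on $\{0,\dots,J-1\}^{K_0}$. There is a probability density $g$ with respect to the uniform distribution such that

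$$
|\mathbb E[gsP]|\le2^{1-J}\|P\|_\infty
$$

for every $P$ in the span $\mathcal P$ of the functions of at most $k$ coordinates.

**Proof.** Put $m=2^{k+1}+1$ and $K_0=km$. Lagrange interpolation at $1,m,2m,\dots,km$ shows that every polynomial $Q$ of degree at most $k$ satisfies

$$
Q(0)=c_0Q(1)+\sum_{i=1}^kc_iQ(im),\qquad c_0>0,\qquad\sum_{i=1}^k|c_i|=\sum_{i=1}^k\frac{\binom ki}{im-1}\le\frac12. \tag{5.1}
$$

Suppose that $P\in\mathcal P$ and $sP\ge\delta>0$ everywhere. Let $P_i$ be the maximum of $|P|$ over points whose largest coordinate is $i$. For $i<J-1$, take a point attaining $P_i$, and change $t$ uniformly chosen coordinates to $i+1$. The mean of $(-1)^iP$ at the new point is a polynomial $Q(t)$ of degree at most $k$.

We have $Q(0)=P_i$ and $-P_{i+1}\le Q(t)\le0$ for integers $1\le t\le K_0$. Equation 5.1 gives $P_{i+1}\ge2P_i$, so $\|P\|_\infty\ge2^{J-1}\delta$.

It follows that $\min_zs(z)P(z)\le2^{1-J}$ on the unit ball of $\mathcal P$. The minimax theorem gives the required distribution. ∎

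**Theorem 3.** Lower bound for statistical queries: For each integer $k\ge1$, there are constants $K$ and $C_k$ such that the following holds for all sufficiently large $d$. Let $d\le N\le d^k$ and $1\le r\le d^k$. Put

$$
\varepsilon=\frac1r\sqrt{\frac dN}\quad(r\ge2),\qquad\varepsilon=1\quad(r=1).
$$

Consider any randomized algorithm that makes at most $d^{\log d}$ queries to $\mathrm{VSTAT}(N)$ and outputs a prediction rule. There are a vector $\theta^*$ of range at most $C_k\log^2d$, a distribution $\mu$ on comparisons of two teams of size $K$, and a valid oracle for which its risk is at least $\varepsilon/(\log d)^{C_k}$ with probability at least $0.9$.

**Proof.** The symbols introduced here are local to the proof. Take $K_0$ from lemma 5, and put

$$
K=K_0+k,\quad J=\lceil(k+1)\log_2d\rceil,\quad A=J^{K_0},\quad n=\Big\lfloor\frac d{2KA}\Big\rfloor,\quad b^2=\frac{\varepsilon}{(\log d)^{C'}},
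$$

where $C'$ is sufficiently large in terms of $k$. For large $d$,

$$
d^{-k}\le b\le1/2,\qquad rb^2\le1,\qquad r(r-1)b^4\le\frac{d}{N(\log d)^{2C'}}. \tag{5.2}
$$

Unmarked expectations and norms refer to uniform distributions.

*Step 1: Types.* A type vector is $t=(z,x)\in\mathbb Z_A^{K_0}\times\mathbb Z_A^k$. The *level* of $z_j$ is its residue modulo $J$. Regard $s$ and $g$ from lemma 5 as functions of $z$ through the levels. Then $0\le g\le A$. The conclusion of the lemma still holds, by averaging $P$ given the levels. Define

$$
h(x)=\prod_{j=1}^k\frac{A\mathbf 1\{x_j=0\}-1}{A-1},\qquad \nu(t)=1+h(x)(g(z)-1),\qquad\beta(t)=b\,s(z)\mathbf 1\{x=0\}.
$$

Since $-1/(A-1)\le h\le1$, the function $\nu$ is a probability density bounded by $A$.

For $S\subset\{1,\dots,K\}$, a subscript $S$ denotes the component of the orthogonal Hoeffding decomposition in $t$. This component depends only on $t_S$ and has mean zero in each of those coordinates. Every nonzero component of $\nu-1$ involves all of $x$ and at least one coordinate of $z$. Moreover, $\nu\beta=b\mathbf 1\{x=0\}gs$. Apply lemma 5 to $P=\mathbb E[gs\mid t_S]$, for which $\|P\|_\infty\le A$ and $\|P\|_2^2=\mathbb E[gsP]$. We obtain

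$$
\nu_S=0,\qquad\|(\nu\beta)_S\|_2^2\le b^2A2^{1-J}\qquad(1\le|S|\le k). \tag{5.3}
$$

*Step 2: The BT model.* Use items $(j,i,u,\pm)$ with $j\le K$, $i\le n$, and $u\in\mathbb Z_A$. Unused items have strength one. A comparison selects $(i_j,u_j)$ for each position $j$. Its teams are $\{(j,i_j,u_j,+)\}_j$ and $\{(j,i_j,u_j,-)\}_j$.

Draw independent uniform shifts $\omega_{j,i}\in\mathbb Z_A$. The pair $(j,i,u,\pm)$ has type $u+\omega_{j,i}$, so a comparison has type vector $t_j=u_j+\omega_{j,i_j}$. Let $\mu_\omega$ have density $\nu(t)$ with respect to the uniform distribution on these comparisons.

With $\Delta=d^{3k}$, assign strengths as follows:

- In the first $K_0$ positions, a pair of level $l$ has strengths $\Delta^l(1\pm(-1)^lb)$.
- In the last $k$ positions, both members of a pair have strength $\Delta^{-1}$ if its type is zero, and $\Delta^J$ otherwise.

The range is $O(\log^2d)$. The difference of the two winning probabilities is a weighted average of the biases of the selected pairs, dominated by those at the largest scale. It is therefore within $K/\Delta\le b/2$ of $\beta(t)$.

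Code the outcomes as $y\in\{\pm1\}^r$. The law of a record is within total variation $rK/\Delta\le1/(4N)$ of the law $P_\omega$ with density

$$
\Gamma(t,y)=\nu(t)\prod_{l=1}^r(1+y_l\beta(t)).
$$

The average $\bar P$ of $P_\omega$ over $\omega$ has density $\Gamma_\emptyset(y)\ge1-A^{-k}\ge1/2$.

*Step 3: Size of the components.* Expanding in $y$ gives

$$
\|\Gamma_S\|_2^2=\sum_{l=0}^r\binom rl\|(\nu\beta^l)_S\|_2^2.
$$

This is always at most $A^2(1+b^2)^r\le3A^2$. For $1\le|S|\le k$, equation 5.3 controls the terms $l=0,1$. The remaining terms sum to at most $A^2\binom r2b^4(1+b^2)^r\le2A^2r(r-1)b^4$. Hence

$$
\Sigma:=\sum_{S\ne\emptyset}\frac{\|\Gamma_S\|_2^2}{n^{|S|}}
\le3\cdot2^KA^2\Big(2^{-J}+\frac{r(r-1)b^4}{n}+\frac1{n^{k+1}}\Big)\le\frac{1}{N(\log d)^{C'}}. \tag{5.4}
$$

The last step uses equation 5.2, $N\le d^k$, and the fact that $A$ is polylogarithmic in $d$.

*Step 4: One query.* Fix $\phi$, let $\bar v$ be its mean under $\bar P$, and put $Z(\omega)=\mathbb E_{P_\omega}\phi-\bar v$. Then

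$$
Z=\sum_{S\ne\emptyset}n^{-|S|}\sum_{i_S}\mathbb E\big[(\phi-\bar v)\Gamma_S\mid i_S\big].
$$

The term indexed by $(S,i_S)$ depends only on the shifts $\omega_{j,i_j}$, $j\in S$, and has mean zero in each of them. Distinct terms are therefore orthogonal. Applying the Cauchy-Schwarz inequality to each term, and using $\Gamma_\emptyset\ge1/2$, gives

$$
\mathbb E_\omega Z^2\le\Sigma\,\|\phi-\bar v\|_2^2\le2\Sigma\,\bar v(1-\bar v).
$$

A sum of functions, each depending on at most $K$ independent uniform variables in $\mathbb Z_A$, satisfies $\|Z\|_q\le(qA)^{K/2}\|Z\|_2$ for $q\ge2$ (O'Donnell, 2014, theorem 10.21). Take $q=2\log^2d$. By Markov's inequality, $|Z|\le e(qA)^{K/2}\|Z\|_2$ except with probability $d^{-2\log d}$. For large $C'$, equation 5.4 then shows that the true mean $v$ satisfies

$$
\delta:=|v-\bar v|\le\frac1{4N}+\frac14\sqrt{\frac{\bar v(1-\bar v)}N}.
$$

If $\delta\le1/N$, then $\bar v$ is a valid answer. Otherwise, $4\delta^2\le\bar v(1-\bar v)/N\le v(1-v)/N+\delta^2$, so it is again valid.

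*Step 5: The risk.* Let the oracle answer $\bar v$ whenever that is valid, and $v$ otherwise. Fix the algorithm's random choices, and consider the run in which every answer is $\bar v$. Its queries and output do not depend on $\omega$. By a union bound, this is the actual run except with probability $d^{-\log d}$.

Let $\hat\beta(c)$ be its predicted difference of the winning probabilities, and define

$$
W(\omega)=\mu_\omega\big\{c:\ x=0,\ s(z)\hat\beta(c)\le0\big\}.
$$

For a fixed comparison, $t$ is uniform as $\omega$ varies. Since $|\mathbb E[gs]|\le1/2$, we get $\mathbb E_\omega W\ge A^{-k}/4$. Changing one shift changes $W$ by at most $A/n$, so the Efron-Stein inequality gives $\operatorname{Var}W\le KA^2/n$. Thus $W\ge A^{-k}/8$ with probability tending to one.

On the comparisons counted by $W$, the predicted winning probability is wrong by at least $b/4$, so $H^2\ge b^2/16$. The risk is then at least $A^{-k}b^2/128\ge\varepsilon/(\log d)^{C_k}$. Averaging over the algorithm's random choices gives one $\omega$ with the required property. ∎

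## 6 Discussion and Concluding Remarks

In this letter, we turned the convexity of $m$-flat data manifolds into an error guarantee for arbitrary group comparisons. A second game removes the bias of the divergence. Adapted weights keep weak items visible, and a linear bonus cancels the noise that those weights amplify.

For the team models of theorem 3, the upper bound of theorem 1 is $\tilde O(d/N+r^{-1}\sqrt{d/N})$, and section 5 matches both terms. With equal numbers of games, the second term falls to the level of the first only when $r$ is about $\sqrt{N/d}$. The doubling schedule reaches the statistical rate in the total number of games. At the other end, the case $r=1$ of theorem 3 shows that statistical query algorithms cannot do without the second game.

The results have some limits. They assume a correct model and independent repeated games, and they concern predicted probabilities rather than individual strengths. The hard design in theorem 3 is unknown to the algorithm and correlated with the strengths. We have not optimized the constants or tested the algorithms numerically. The main remaining question is whether $L$ can be removed from theorem 1 for random designs. For two groups, arbitrary strengths, and $r=2$, our bounds leave a gap between $\sqrt{d/N}$ and $d/\sqrt N$.

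## References

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing, 32*, 48–77.

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. In *Proceedings of the International Conference on Machine Learning*.

Barlow, R. E., Marshall, A. W., & Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. *Annals of Mathematical Statistics, 34*, 375–389.

Beigel, R. (1994). Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity, 4*, 339–349.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM, 36*, 929–965.

Bradley, R. A., & Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika, 39*, 324–345.

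Cover, T. M. (1991). Universal portfolios. *Mathematical Finance, 1*, 1–29.

Diakonikolas, I., & Kane, D. M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *Proceedings of the Conference on Learning Theory*.

Duchi, J., Hazan, E., & Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research, 12*, 2121–2159.

Fang, S., Han, R., Luo, Y., & Xu, Y. (2026). *Recent advances in the Bradley-Terry model: Theory, algorithms, and applications.* arXiv:2601.14727.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., & Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM, 64*(2).

Feldman, V., Perkins, W., & Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing, 47*, 1294–1338.

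Fotakis, D., Kalavasis, A., Kontonis, V., & Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. In *Proceedings of the Conference on Learning Theory*.

Fujimoto, Y., Hino, H., & Murata, N. (2011). An estimation of generalized Bradley-Terry models based on the *em* algorithm. *Neural Computation, 23*, 1623–1659.

Goldreich, O. (2014). On multiple input problems in property testing. In *Proceedings of APPROX/RANDOM*.

Huang, T.-K., Weng, R. C., & Lin, C.-J. (2006). Generalized Bradley-Terry models and multi-class probability estimates. *Journal of Machine Learning Research, 7*, 85–115.

Kalai, A., & Vempala, S. (2002). Efficient algorithms for universal portfolios. *Journal of Machine Learning Research, 3*, 423–440.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM, 45*, 983–1006.

Lee, C.-W., Luo, H., Wei, C.-Y., & Zhang, M. (2020). Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In *Advances in Neural Information Processing Systems, 33*.

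Lovász, L., & Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

O'Donnell, R. (2014). *Analysis of Boolean functions.* Cambridge University Press.

Shah, N. B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K., & Wainwright, M. J. (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *Journal of Machine Learning Research, 17*(58), 1–47.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society, Series B, 38*, 290–295.

Yang, Y., & Ma, C. (2026). *Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs.* arXiv:2610.09030.
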